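# Lifting does not improve the Vavasis–Ye bound for Gaussian linear programs of proportional dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd, Tunçel and Ye showed that a standard Gaussian matrix $A\in\mathbb R^{m\times n}$ satisfies $\mathbb E(\ln\bar\chi_A)=O(n)$, which bounds the expected running time of the Vavasis–Ye algorithm. We show that no extended formulation improves the order of the resulting iteration bound when $m/n$ is bounded away from $0$ and $1$. For an explicit right-hand side, with high probability, every polyhedron $\{z\in\mathbb R^N: Ez=f,\ z\ge0\}$ that maps affinely onto the feasible region satisfies $N^2(\ln\bar\chi_E+\ln N)=\Omega(n^3)$. The original formulation attains this order. If $E$ has rational or real algebraic entries, then $N=e^{\Omega(n)}$. When $m/n$ is also at most a constant less than $1/2$, both bounds hold for all feasible right-hand sides at once.

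**Keywords:** Linear Programming, Condition Numbers, Extended Formulations, Probabilistic Analysis.

## 1 Introduction

We study linear programs of the form

$$\text{minimize } c^Tx\quad\text{subject to}\quad x\in P(A,b):=\{x\in\mathbb R^n: Ax=b,\ x\ge0\},\tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and columns $a_1,\dots,a_n$.

The algorithm of Vavasis and Ye [13] solves (1) in $O(n^{3.5}c(A))$ iterations, where

$$c(A)=\ln\bar\chi_A+\ln n .$$

Todd, Tunçel and Ye [12] showed that $\bar\chi_A$ is the maximum of $\|B^{-1}A\|$ over the bases $B$ of $A$. They deduced that $\mathbb E(\ln\bar\chi_A)=O(\min\{m\ln n,n\})$ when $A$ is standard Gaussian, that is, has independent $N(0,1)$ entries. For $m$ proportional to $n$, this gives $O(n^{4.5})$ expected iterations for all $b$ and $c$.

In that range their estimate has the right order for $A$ itself. Rademacher and Shu [7] showed that some basis has an exponentially small singular value, and Shmalo [10] found the exact exponent.

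However, $\bar\chi_A$ depends on how the feasible region is described. We may instead optimize over a *lift*: a polyhedron $P(E,f)\subseteq\mathbb R^N$ that some affine map sends onto $P(A,b)$. Column rescaling, studied by Dadush, Huiberts, Natura and Végh [2], is the simplest example. At the other extreme, a polytope with $N$ vertices is the image of a simplex with $\bar\chi_E=\sqrt N$, however large $\bar\chi_A$ is. One might hope that a moderate increase in size buys a large decrease in $\ln\bar\chi$.

We prove that no such trade improves the bound. Let $A$ be standard Gaussian with $\delta n\le m\le(1-\delta)n$, where $\delta>0$ is fixed, and let $b$ be the sum of a specified number of its columns. Then, with high probability, every lift of $P(A,b)$ has $N=\Omega(n)$ and

$$N^2c(E)=\Omega(n^3).$$

The lift may have arbitrary real data and may depend on $A$ and $b$ in any way. Hence the expected infimum of $N^{3.5}c(E)$ over all lifts is $\Theta(n^{4.5})$.

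We also show that $N=e^{\Omega(n)}$ if $E$ has real algebraic entries, even when $f$ and the affine map are arbitrary. In particular, there is no small lift with an integer matrix, as Tardos's algorithm [11] would require. If $m\le(1/2-\delta)n$, both results hold for all feasible $b$ simultaneously.

These results concern exact lifts of real data. They limit the iteration *guarantee*, not the number of iterations an algorithm actually takes. For real $E$, they leave open whether $\bar\chi_E$ can be polynomial when $N$ is a polynomial larger than $n^{3/2}$.

The results of [7, 10] concern a single matrix. Bondar and Vavasis [1] prove exponential ill-conditioning, under all rescalings, for one particular lift, that of Ben-Tal and Nemirovski. To treat all lifts we round and count them, an idea used by Rothvoß [8] to bound the size of lifts of $0/1$ polytopes. Algebraic independence was used by Fiorini, Rothvoß and Tiwary [4] to bound the size of lifts of generic polygons. Bounds on size alone cannot give our results, since $P(A,b)$ has at most $n$ facets.

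## 2 What does a lift determine?

A *circuit* of a matrix $E$ with $N$ columns is a nonzero vector of minimal support in $\ker E$. The circuit imbalance [2, 3] is

$$\kappa(E)=\max\{|h_k/h_l| : h\text{ a circuit},\ k,l\in\operatorname{supp}h\},$$

with $\kappa(E)=1$ if there are no circuits. Every $y\in\ker E$ is a sum of at most $N$ circuits that *conform* to $y$: each of their nonzero entries has the sign of the corresponding entry of $y$ (see [3]).

Write $\mathcal K(E)=P(E,0)$. The extreme rays of this cone are generated by the nonnegative circuits, and we let $\mathcal R(E)$ be the family of their supports.

The second measure in [12] is $\underline\sigma(E)\le1$, the minimum of Ye's measure over all signings of the columns. We need only one consequence of its definition: for each signing $E'$ and each index $l$, it is at most $\max\{z_l: z\in\mathcal K(E'),\ \|z\|_1=1\}$ whenever this maximum is positive. The following comparison is essentially known [2, 12]. It lets us treat both measures through $\kappa$.

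**Lemma 1** *If $E$ has full row rank, then $\kappa(E)\le\bar\chi_E$ and $\kappa(E)\le1/\underline\sigma(E)$.*

**Proof.** Let $h$ be a circuit and let $k\ne l$ lie in its support. Extend the columns indexed by $\operatorname{supp}h\setminus\{l\}$ to a basis $B$, and put $T=B^{-1}E$, with rows indexed by the basic columns. Then $|h_k/h_l|=|T_{kl}|\le\bar\chi_E$.

Now sign the columns in $\operatorname{supp}h$ so that $h\ge0$. Sign the other nonbasic columns $j$ so that $T_{kj}\le0$. On the resulting cone, row $k$ gives $z_k\ge|T_{kl}|z_l$. The cone contains $h$, so $\underline\sigma(E)\le1/|T_{kl}|$. ∎

Whenever we write $\bar\chi_E$, redundant rows are removed, and $\bar\chi_E=1$ if no rows remain. We next pass from polyhedra to cones. As in Yannakakis [15], Farkas' lemma makes the projection nonnegative.

**Lemma 2** *Let $P(E,f)\subseteq\mathbb R^N$ be a lift of $P(A,b)\neq\emptyset$.*

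*(a) There is a matrix $L\ge0$ with $L\,\mathcal K(E)=\mathcal K(A)$.*

*(b) Suppose that $b=a_1+\dots+a_p$, where $p<m$ and these columns are independent. Let the rows of $R$ be an orthonormal basis of their orthogonal complement, and put $\bar A=R[a_{p+1},\dots,a_n]$. Then $L\,\mathcal K(\bar E)=\mathcal K(\bar A)$ for some $L\ge0$ and some $\bar E$ with at most $N$ columns and $\kappa(\bar E)\le\kappa(E)$. If $E$ has real algebraic entries, so may $\bar E$.*

**Proof.** Let $\Lambda$ be the linear part of the affine map.

(a) Taking recession cones gives $\Lambda\,\mathcal K(E)=\mathcal K(A)$. Each row of $\Lambda$ is therefore nonnegative on $\mathcal K(E)$. By Farkas' lemma, it agrees on $\ker E$ with a nonnegative vector.

(b) Let $z^0\in P(E,f)$ map to $x^0=e_1+\dots+e_p$, and put $I=\operatorname{supp}z^0$. Then $\Lambda$ maps $P(E,f)-z^0$ onto $P(A,b)-x^0$. Passing to the cones these sets generate, it maps

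$$\{h\in\ker E: h_k\ge0\text{ for }k\notin I\}\quad\text{onto}\quad\{u\in\ker A: u_j\ge0\text{ for }j>p\}.$$

Deleting the first $p$ coordinates maps the latter cone onto $\mathcal K(\bar A)$. By Farkas' lemma, each row $j>p$ of $\Lambda$ agrees on $\ker E$ with a nonnegative vector that vanishes on $I$. Restrict these vectors to the coordinates outside $I$ to form $L$. Choose $\bar E$ so that its kernel is the projection of $\ker E$ onto those coordinates. Then $L\,\mathcal K(\bar E)=\mathcal K(\bar A)$, and $\bar E$ can be obtained from $E$ by elimination.

Finally, extend a circuit $\bar h$ of $\bar E$ to a vector in $\ker E$, and decompose that vector into conforming circuits. One of them has a nonzero projection. This projection is supported in $\operatorname{supp}\bar h$, so it is a multiple of $\bar h$. Thus $\kappa(\bar E)\le\kappa(E)$. ∎

Well-conditioned cones have few combinatorial types.

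**Lemma 3** *Let $N\ge7$ and $t\ge1$. As $E$ ranges over the real matrices with $N$ columns and $\kappa(E)\le t$, at most $(Nt)^{4N^2}$ families $\mathcal R(E)$ occur.*

**Proof.** Put $\eta=1/(3N^2t^2)$. Divide $[-1,1]$ into at most $6N^3t^2+1\le(Nt)^4$ intervals of length at most $\eta/N$. Classify $E$ by the intervals containing the entries of the orthogonal projector onto $\ker E$. If $E$ and $E'$ are in the same class, their projectors satisfy $\|\Pi-\Pi'\|\le\eta$. We show that $\mathcal R(E)=\mathcal R(E')$.

Let $h\ge0$ be a circuit of $E$ with support $H$ and $\|h\|_\infty=1$. Its entries on $H$ are at least $1/t$. The vector $y=\Pi'h\in\ker E'$ satisfies $\|y-h\|_\infty\le N\eta$.

Decompose $y$ into at most $N$ conforming circuits of $E'$, and discard those not supported in $H$. A discarded circuit has a nonzero entry of absolute value at most $N\eta$, so all its entries have absolute value at most $tN\eta$. The remaining sum $y'$ is supported in $H$, and

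$$\|y'-h\|_\infty\le N\eta+tN^2\eta<1/t .$$

Thus $y'$ is a nonzero member of $\mathcal K(E')$, and $H$ contains a member of $\mathcal R(E')$. The same holds with $E$ and $E'$ exchanged. Both families are antichains, so they are equal. ∎

## 3 Lifts with an Algebraic Matrix

The bound in this section is deterministic and places no restriction on the dimensions or on $b$.

**Theorem 1** *Let the entries of $A$ be algebraically independent over $\mathbb Q$. Suppose that $P(A,b)$ has $q$ pairwise nonparallel edges, bounded or not. Then every lift whose matrix $E$ has real algebraic entries satisfies*

$$N\ge\sqrt{2q}/n .$$

**Proof.** Let $\mathbb A$ be the field of real algebraic numbers. The entries of $A$ are algebraically independent over $\mathbb A$, so we may regard them as indeterminates. Put $\mathbb F=\mathbb A(A)\subseteq\mathbb R$.

Each edge is parallel to a circuit of $A$. Since no $m\times m$ minor vanishes, this circuit has a support $J$ of size $m+1$. It is a multiple of the vector $p(J)$ with entries $\pm\det A_{J\setminus\{j\}}$ for $j\in J$. Our $q$ edges give $q$ distinct sets $J$.

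The preimage of an edge is a face of $P(E,f)$. The direction space of this face is the intersection of $\ker E$ with a coordinate subspace, so it has a basis in $\mathbb A^N$. Hence, with $\Lambda$ the linear part of the affine map,

$$\Lambda h(J)=\lambda_J\,p(J)\quad\text{for some }h(J)\in\mathbb A^N\text{ and some real }\lambda_J\ne0 .$$

The entries of $\Lambda$ and the numbers $\lambda_J$ span a finite-dimensional space over the infinite field $\mathbb F$. Choose an $\mathbb F$-linear functional $\varphi$ on this space that vanishes at no $\lambda_J$. After multiplying $\varphi$ by a common denominator, we may assume that $\varphi(\Lambda)$, formed entrywise, has entries in the polynomial ring $\mathbb A[A]$. Then

$$y(J):=\varphi(\Lambda)h(J)=\varphi(\lambda_J)\,p(J).$$

Order monomials lexicographically, with $A_{11}>\dots>A_{1n}>A_{21}>\dots>A_{mn}$, and write $\operatorname{lm}$ for the leading monomial. For fixed $j$, all the polynomials $y_j(J)$ lie in the $\mathbb A$-span of row $j$ of $\varphi(\Lambda)$. This space has dimension at most $N$. Polynomials with distinct leading monomials are linearly independent, so its nonzero members have at most $N$ leading monomials.

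The leading monomial of a minor is its diagonal term. Thus, for $J=\{j_0<\dots<j_m\}$,

$$\frac{\operatorname{lm}y_{j_0}(J)}{\operatorname{lm}y_{j_m}(J)}=\frac{\operatorname{lm}\det A_{J\setminus\{j_0\}}}{\operatorname{lm}\det A_{J\setminus\{j_m\}}}=\prod_{i=1}^m\frac{A_{i,j_i}}{A_{i,j_{i-1}}}.$$

No factors cancel on the right, so this expression determines $J$. For each pair $(j_0,j_m)$, the left side takes at most $N^2$ values. Therefore $q\le\binom n2N^2$. ∎

## 4 Analysis of Gaussian Cones

In this section $\delta>0$ is fixed, $A$ is standard Gaussian, and

$$\delta n\le m\le(1/2-\delta)n.\tag{2}$$

We always take $n$ sufficiently large. "With high probability" means with probability tending to one as $n\to\infty$, uniformly in $m$. We use three known facts.

* (Kashin's theorem; see [6, Chapter 6].) There is $c_0=c_0(\delta)>0$ such that, with high probability, $\|v\|_1\ge c_0\sqrt n\,\|v\|$ for all $v\in\ker A$.
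* (Wendel [14].) If $G$ is standard Gaussian of size $m\times q$, then $\mathcal K(G)=\{0\}$ with probability $2^{1-q}\sum_{i<m}\binom{q-1}{i}$.
* ([5, Proposition 10.4].) If $G$ is standard Gaussian of size $k\times(k+p)$, with $k\ge2$ and $p\ge4$, then $\Pr\big(\|G^\dagger\|\ge te\sqrt{k+p}/(p+1)\big)\le t^{-p}$ for $t\ge1$.

Put $s=\lceil n/\ln n\rceil$. The set $\{1,\dots,n\}$ has $e^{o(n)}$ subsets of size at most $s$. Call $A$ *regular* if

* every $m$ of its columns are independent;
* $1\le\|a_j\|\le n$ for all $j$; and
* every submatrix formed by $m-s$ or $m+s$ columns has smallest singular value at least $n^{-2}$.

By the third fact with $p=s$ and $t=n$, the last condition fails with probability at most $2^ne^{-n}$. So $A$ is regular with high probability.

We will show that $\mathcal K(A)$ has exponentially many extreme rays with an exponentially small entry. We then show that any *prescribed* large family of such rays is extremely unlikely.

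**Lemma 4** *There are $\theta,\alpha_0>0$, depending only on $\delta$, such that with high probability $\mathcal K(A)$ has at least $e^{\alpha_0n}$ extreme rays whose unit generators are at pairwise distance at least $\theta$.*

**Proof.** Put $\theta^2=\delta c_0^4/32$. Let $\mathcal V$ be a maximal set of unit generators of extreme rays at pairwise distance at least $\theta$.

Form a random set $Z$, independent of $A$, by including each index independently with probability $\delta$. With high probability, at least $2m+\delta n/2$ indices lie outside $Z$. By Wendel's formula, with high probability some nonzero member of $\mathcal K(A)$ vanishes on $Z$. By Markov's inequality, with high probability $A$ is such that this event has conditional probability at least $1/2$. Fix such an $A$ that also satisfies Kashin's inequality.

When the event occurs, the unit generator of some extreme ray vanishes on $Z$. By maximality, some $v\in\mathcal V$ then has $\|v_Z\|<\theta$.

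Now fix $v\in\mathcal V$. Its entries of size at least $c_0/(2\sqrt n)$ sum to at least $c_0\sqrt n/2$. By the Cauchy–Schwarz inequality, there are at least $c_0^2n/4$ of them. By Chernoff's bound, $Z$ contains at least $\delta c_0^2n/8$ of them, except with probability $e^{-\delta c_0^2n/32}$. In that case $\|v_Z\|\ge\theta$. A union bound gives $1/2\le|\mathcal V|\,e^{-\delta c_0^2n/32}$. ∎

The next lemma tests one Gaussian vector against many directions, as in [7, 10]. Our directions need not be nearly orthogonal, so we first remove their common components.

**Lemma 5** *Fix $\theta,\alpha_0>0$. Let $\mathcal V$ consist of $M\ge e^{\alpha_0n}$ unit vectors in $\mathbb R^n$ at pairwise distance at least $\theta$, and let $g$ be a standard Gaussian vector. Then with high probability, uniformly in $\mathcal V$, at least $M^{1/2}$ vectors $v\in\mathcal V$ satisfy*

$$-M^{-1/4}\le g^Tv<0 .$$

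**Proof.** Put $\epsilon=M^{-1/4}$ and $q=(1+4/\theta)^{\sqrt n+1}$. At most $q$ members of $\mathcal V$ lie within $\theta/4$ of any given subspace of dimension at most $\sqrt n+1$. This follows by comparing volumes, since their projections lie in the unit ball and are at least $\theta/2$ apart.

The matrix $M^{-1}\sum_vvv^T$ has trace one. Let $U$ be the span of its eigenvectors with eigenvalue above $n^{-1/2}$, so that $\dim U\le\sqrt n$. Let $\bar v$ be the projection of $v$ onto $U^\perp$. The average of $(\bar v^T\bar w)^2$ over all pairs is the sum of the squares of the remaining eigenvalues, which is at most $n^{-1/2}$. Hence

$$\sum_{v,w\in\mathcal V}|\bar v^T\bar w|\le M^2n^{-1/4}.\tag{3}$$

Let $g_1$ be the projection of $g$ onto $U$, and fix $T>2$. With probability at least $1-3/T^2$, at most $M/3$ members have $|g_1^Tv|>T$. Condition on such a $g_1$. The set

$$\mathcal W=\{v\in\mathcal V:|g_1^Tv|\le T,\ \|\bar v\|\ge\theta/4\}$$

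has at least $2M/3-q\ge M/2$ members. For $v\in\mathcal W$, let $X_v$ be the indicator of $-\epsilon\le g^Tv<0$. The variable $g^Tv$ is normal, with mean in $[-T,T]$ and standard deviation in $[\theta/4,1]$. So $\mathbb EX_v=\Theta(\epsilon)$, with constants depending only on $T$ and $\theta$.

Let $v,w\in\mathcal W$, and suppose that $w$ is at distance at least $\theta/4$ from $U+\mathbb Rv$. The correlation $\rho=\bar v^T\bar w/(\|\bar v\|\|\bar w\|)$ of $g^Tv$ and $g^Tw$ then satisfies $1-\rho^2\ge\theta^2/16$. The bivariate normal density is smooth on this compact set of parameters. On $[-1,0]^2$ it therefore differs from the product of its marginals by $O(|\rho|)$. This gives

$$\operatorname{Cov}(X_v,X_w)=O(\epsilon^2|\bar v^T\bar w|).$$

There are at most $qM$ other pairs, including those with $v=w$, and each has covariance $O(\epsilon)$. By (3),

$$\operatorname{Var}\Big(\sum_{v\in\mathcal W}X_v\Big)=O(\epsilon^2M^2n^{-1/4}+\epsilon qM)=o(\epsilon^2M^2).$$

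The mean of this sum is $\Theta(\epsilon M)=\Theta(M^{3/4})$. By Chebyshev's inequality, the lemma's conclusion fails with probability at most $3/T^2+o(1)$. Since $T$ is arbitrary, the result follows. ∎

**Lemma 6** *There is $\alpha=\alpha(\delta)>0$ such that the following holds with high probability. For some $D\subseteq\{1,\dots,n-1\}$, the matrix $A$ has at least $e^{\alpha n}$ nonnegative circuits $x$ with distinct supports $B\cup\{n\}$, where $D\subseteq B\subseteq\{1,\dots,n-1\}$, $|B|=m$, and*

$$x_n\le e^{-\alpha n}x_j\quad\text{for all }j\in B\setminus D.\tag{4}$$

**Proof.** After a rotation depending only on $a_n$,

$$A=\begin{pmatrix}A'&0\\ g^T&\|a_n\|\end{pmatrix},$$

where $A'$ and $g$ are independent and standard Gaussian. Apply Lemma 4 to $A'$, with $\delta/2$ in place of $\delta$, and then apply Lemma 5 to $g$. For some $\alpha_1>0$, with high probability we obtain at least $e^{2\alpha_1n}$ nonnegative unit circuits $v$ of $A'$ with $-e^{-\alpha_1n}\le g^Tv<0$. Their supports are distinct and, almost surely, have size $m$.

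We may assume that $A$ is regular. Each $v$ extends to a nonnegative circuit $x=(v,-g^Tv/\|a_n\|)$ of $A$, with $0<x_n\le e^{-\alpha_1n}$. Put

$$D(x)=\{j\in\operatorname{supp}v: v_j<n^{-5}\}.$$

Suppose that $|D(x)|\ge s$. Set $x_n$ and $s$ of these entries to zero. The resulting vector $y$ has $m-s$ nonzero entries, with $\|y\|\ge1/2$ and

$$\|Ay\|\le n(sn^{-5}+e^{-\alpha_1n})\le2n^{-3}.$$

This contradicts regularity. So $|D(x)|<s$, and at least $e^{2\alpha_1n-o(n)}$ of the circuits share one set $D$. They satisfy (4) with $\alpha=\alpha_1/2$. ∎

Inequality (4) makes each column in $B\setminus D$ nearly a combination of the other columns in $B$. The next lemma extracts on the order of $n^2$ essentially independent conditions from any large family of such relations.

**Lemma 7** *For each $\alpha>0$ there is $\beta>0$ with the following property. Fix a set $D$ and a family $\mathcal F$ of at least $e^{\alpha n}$ subsets of $\{1,\dots,n\}$, each of size $m$ and containing $D$. Put $k=\lfloor\beta n\rfloor$. For every $\epsilon>0$, the probability that $A$ is regular and*

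$$\operatorname{dist}\big(a_j,\operatorname{span}\{a_l:l\in B\setminus\{j\}\}\big)\le\epsilon\quad\text{for all }B\in\mathcal F,\ j\in B\setminus D\tag{5}$$

*is at most $(n^4\epsilon)^{k^2}$.*

**Proof.** Choose $\beta<\delta$ so small that $Q:=(4en/k)^k\le e^{\alpha n/5}$.

A family *shatters* $Z$ if every subset of $Z$ is its intersection with some member. By the Sauer–Shelah lemma [9], a family with more than $\sum_{i<k}\binom ni$ members shatters a set of size $k$. Note that $\sum_{i\le k}\binom ni<Q$.

Take at least $|\mathcal F|/(4Q)$ disjoint subfamilies of $\mathcal F$, each of size $\lceil Q\rceil$. Each shatters a $k$-set, so one $k$-set $Z$ is shattered by at least $|\mathcal F|/(4Q^2)\ge e^{\alpha n/2}$ of them. Then $Z\cap D=\emptyset$, and for each $j\in Z$ the family

$$\mathcal F_j=\{B\setminus\{j\}:B\in\mathcal F,\ B\cap Z=\{j\}\}$$

has at least $e^{\alpha n/2}$ members. None of these choices depends on $A$.

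Condition on the columns outside $Z$. We may assume that they satisfy the regularity conditions involving only them. For $S\in\mathcal F_j$, choose a unit vector $\nu_S$ orthogonal to the columns indexed by $S$.

We claim that, for any subspace $U$ of dimension less than $k$, some $S\in\mathcal F_j$ has $\operatorname{dist}(\nu_S,U)>n^{-4}$. Suppose that $\nu_S$ is within $n^{-4}$ of $U$, and let $u$ be its projection onto $U$. Then $\|u\|\ge1/2$ and

$$S\subseteq W(u):=\{l\notin Z:|a_l^Tu|\le n^{-3}\}.$$

We have $|W(u)|<m+s$, since otherwise some $m+s$ columns would have smallest singular value at most $2n^{-5/2}$. So $W(u)$ has at most $\binom ns$ subsets of size $m-1$.

The set $W(u)$ is determined by the signs of at most $2n$ affine functions on $U$. By the standard bound on the number of faces of a hyperplane arrangement, there are at most $\sum_{i\le k}2^i\binom{2n}i\le Q$ sign patterns. Thus at most $Q\binom ns<e^{\alpha n/2}$ sets $S$ have $\nu_S$ within $n^{-4}$ of $U$. This proves the claim.

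For each $j\in Z$, we can therefore choose $S_1,\dots,S_k\in\mathcal F_j$ so that each $\nu_{S_i}$ is at distance more than $n^{-4}$ from the span of its predecessors. Condition (5) requires $|\nu_{S_i}^Ta_j|\le\epsilon$ for all $i$. Given the earlier inner products, the $i$th is normal with standard deviation more than $n^{-4}$. These $k$ inequalities hence have probability at most $(n^4\epsilon)^k$. The $k$ columns indexed by $Z$ are independent, which gives the bound. ∎

We can now compare the number of well-conditioned lifts with the probability that any one of them fits $A$.

**Theorem 2** *Under (2), there is $\gamma=\gamma(\delta)>0$ such that the following holds with high probability. Whenever $E$ has $N$ columns, $L\ge0$, and $L\,\mathcal K(E)=\mathcal K(A)$, we have*

$$N\ge\gamma n\quad\text{and}\quad N^2\ln(N\kappa(E))\ge\gamma n^3 .$$

**Proof.** Take $\alpha$ from Lemma 6 and $\beta$ from Lemma 7. Put $\tau=e^{-3\alpha n/4}$. Choose $\gamma>0$ with

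$$\gamma\le\alpha,\qquad\gamma\le\alpha^3/4,\qquad(4+6/\alpha)\gamma\le\alpha\beta^2/8 .$$

We first make a list of families that does not depend on $A$. Consider any $E$ with $N$ columns such that

$$N\ge\alpha n,\qquad N^2\ln(N\kappa(E))\le\gamma n^3.\tag{6}$$

These inequalities imply $N\kappa(E)\le e^{\alpha n/4}$. Consider also any nonnegative $n\times N$ matrix $L$ and any $D\subseteq\{1,\dots,n-1\}$. For $H\in\mathcal R(E)$, put $\mu_j(H)=\max_{l\in H}L_{jl}$.

Let $\mathcal F(E,L,D)$ consist of the $m$-sets $B$, with $D\subseteq B\subseteq\{1,\dots,n-1\}$, for which some $H\in\mathcal R(E)$ satisfies

$$\{j:\mu_j(H)>0\}=B\cup\{n\},\qquad\mu_n(H)\le\tau\mu_j(H)\ \text{ for all }j\in B\setminus D.\tag{7}$$

Call $(D,\mathcal F)$ a *candidate* if it arises in this way and $|\mathcal F|\ge e^{\alpha n}$.

The family $\mathcal F(E,L,D)$ is determined by the following data.

* The number $N$ and the set $D$. There are at most $n^22^n$ choices.
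* The family $\mathcal R(E)$. By Lemma 3 and (6), there are at most $e^{4\gamma n^3}$ choices for each $N$.
* The ordering, with ties, of the $nN+1$ numbers $0$, $L_{nl}$ and $\tau L_{jl}$, where $j<n$ and $l\le N$. There are at most $(nN+1)^{nN+1}\le e^{(6/\alpha)N^2\ln N}\le e^{6\gamma n^3/\alpha}$ choices.

Hence there are at most $\exp(\alpha\beta^2n^3/8+O(n))$ candidates.

Apply Lemma 7 with $\epsilon=ne^{-\alpha n/2}$. For each candidate, the probability that $A$ is regular and satisfies (5) is at most $\exp(-\alpha\beta^2n^3/4)$. Thus, with high probability, $A$ is regular, has the property in Lemma 6, and satisfies (5) for no candidate. Fix such an $A$, and let $D$ be the set from Lemma 6.

Suppose that $L\ge0$ and $L\,\mathcal K(E)=\mathcal K(A)$. Every extreme ray of $\mathcal K(A)$ is the image of an extreme ray of $\mathcal K(E)$. So $2^N\ge e^{\alpha n}$, and $N\ge\alpha n\ge\gamma n$. Assume, for a contradiction, that the second inequality of (6) also holds.

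Let $h\ge0$ be a circuit of $E$ with support $H$ and $\|h\|_\infty=1$, and put $x=Lh$. No cancellation occurs in this product, so

$$\mu_j(H)/\kappa(E)\le x_j\le N\mu_j(H)\quad\text{for all }j.\tag{8}$$

In particular, $x_j>0$ exactly when $\mu_j(H)>0$. On this support, the ratios $x_n/x_j$ and $\mu_n(H)/\mu_j(H)$ agree within a factor $N\kappa(E)\le e^{\alpha n/4}$.

Each circuit in Lemma 6 is a positive multiple of such an $x$. For these circuits, (4) and (8) give (7). Therefore $(D,\mathcal F(E,L,D))$ is a candidate.

Conversely, take any $B\in\mathcal F(E,L,D)$, with $H$ as in (7). The corresponding $x=Lh$ lies in $\ker A$ and has support $B\cup\{n\}$. By (7) and (8), $x_n/x_j\le e^{-\alpha n/2}$ for $j\in B\setminus D$. The equation $Ax=0$ then gives

$$\operatorname{dist}\big(a_j,\operatorname{span}\{a_l:l\in B\setminus\{j\}\}\big)\le\|a_n\|\,x_n/x_j\le\epsilon .$$

So $A$ satisfies (5) for this candidate, a contradiction. ∎

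## 5 Bounds for Linear Programs

It remains to return from cones to problem (1).

**Theorem 3** *Fix $0<\delta<1/2$. Let $A\in\mathbb R^{m\times n}$ be standard Gaussian with $\delta n\le m\le(1-\delta)n$, and put*

$$b=a_1+\dots+a_p,\qquad p=\max\{0,\ m-\lfloor(n-m)/2\rfloor\}.$$

*There is $\gamma=\gamma(\delta)>0$ such that, with high probability, every lift $P(E,f)\subseteq\mathbb R^N$ of $P(A,b)$ has the following properties.*

*(a) $N\ge\gamma n$ and $N^2\ln(N\kappa(E))\ge\gamma n^3$. In particular,*

$$N^2(\ln\bar\chi_E+\ln N)\ge\gamma n^3,\qquad N^2(|\ln\underline\sigma(E)|+\ln N)\ge\gamma n^3 .$$

*(b) If $E$ has real algebraic entries, then $N\ge e^{\gamma n}$.*

*If also $m\le(1/2-\delta)n$, then with high probability (a) and (b) hold simultaneously for every $b$ with $P(A,b)\neq\emptyset$.*

**Proof.** Suppose first that (2) holds. By Lemma 2(a), a lift for any feasible $b$ gives $L\,\mathcal K(E)=\mathcal K(A)$ with $L\ge0$. Theorem 2 and Lemma 1 yield (a). The entries of $A$ are almost surely algebraically independent, and by Lemma 4 the cone $\mathcal K(A)=P(A,0)$ has at least $e^{\alpha_0n}$ nonparallel edges. Theorem 1, applied to this cone, yields (b) after decreasing $\gamma$. None of the events used depends on $b$.

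In general, use Lemma 2(b). The matrix $\bar A$ is standard Gaussian of size $m'\times n'$, where

$$m'=\min\{m,\lfloor(n-m)/2\rfloor\},\qquad n'=n-m+m'.$$

Here $n'\ge\delta n$ and $\delta n'/3\le m'\le n'/3$, so $\bar A$ satisfies (2) with $\delta/3$ in place of $\delta$. Apply the preceding argument to $\bar A$ and $\bar E$. Since $\bar E$ has at most $N$ columns and $\kappa(\bar E)\le\kappa(E)$, the bounds pass to $E$ after decreasing $\gamma$ again. ∎

The order of the exponent in (b) is best possible. Listing the vertices and extreme rays gives a lift with $N\le2^{n+1}$ whose matrix is a single row of zeros and ones. The order in (a) is attained by the original formulation.

**Corollary 1** *Let $A$ and the explicit $b$ be as in Theorem 3, and fix $r\ge2$. Then*

$$\mathbb E\big(\inf N^rc(E)\big)=\Theta(n^{r+1}),$$

*where the infimum is over all lifts of $P(A,b)$.*

**Proof.** The lower bound follows from both inequalities in Theorem 3(a). For the upper bound, take $E=A$ and use $\mathbb E(\ln\bar\chi_A)=O(n)$ from [12]. ∎

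The case $r=3.5$ is the Vavasis–Ye bound. The algorithm of [2] has the better bound $O(N^{2.5}\ln N\,\ln(\bar\chi^*_E+N))$, where $\bar\chi_E^*$ is the infimum of $\bar\chi$ over positive column rescalings of $E$. A rescaled lift is again a lift. So, in the setting of Theorem 3, this expression is $\Omega(n^{3.5}\ln n)$ for every lift with high probability, and again $E=A$ attains the order.

Finally, there is a counterpart for the dual problem.

**Corollary 2** *Fix $\delta>0$, and let $A$ be standard Gaussian with $(1/2+\delta)n\le m\le(1-\delta)n$. With high probability, conclusions (a) and (b) of Theorem 3 hold for every lift of the dual slack region $(c+\operatorname{range}A^T)\cap\mathbb R^n_+$, simultaneously for all $c$ for which this region is nonempty.*

**Proof.** The range of $A^T$ is distributed as the kernel of a standard Gaussian $(n-m)\times n$ matrix, whose dimensions satisfy (2). Apply the last statement of Theorem 3. ∎
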